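# Minimal Feature Numbers of Hierarchical RBF-SKANs for Uniformly Approximating the Law of a Random Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical RBF-SKAN of Xia and Shen computes $m$ features of its input, multiplies them by independent uniform noise, and decodes the products. It is known to approximate the one-point marginals of a random field, on average over the input, with a growing number of features. We ask instead for the whole law of a bounded continuous field, in the Wasserstein-2 metric over the supremum norm. One noise draw is used per realization, and the sizes of the two modules are unrestricted.

On $[-1,1]^d$, the least sufficient $m$ is exactly $d+1$ for scalar fields and deterministic RBF scales. It is exactly $d$ if the field is vector-valued or the scales may be random. In the first case, $d$ features already fail to approximate two-point laws uniformly, for an open dense set of targets. On a closed connected smooth $k$-manifold with $2m\ge3k+3$, $m$ features suffice in the first case if and only if the manifold embeds in $\mathbb R^m$ with a nowhere-zero normal vector field. On a closed connected surface, that case needs four features if the Euler characteristic is even and five if it is odd.

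## Highlights

- A fixed number of features lets the hierarchical RBF-SKAN approximate the full law of every bounded continuous field on a compact domain.
- On a cube, random RBF scales save exactly one feature for scalar fields and none for vector-valued fields.
- The lower bounds hold for modules of any width, depth and weight size.

## 1. Introduction

Kolmogorov–Arnold networks (KANs) build multivariate functions from sums and trainable univariate functions (Liu et al., 2024). Gaussian radial basis functions (RBFs) are a common choice for the univariate parts, and the resulting networks are universal approximators (Chiu et al., 2026). Xia and Shen (2026) introduced a hierarchical RBF-KAN and a stochastic version, the hierarchical RBF-SKAN. In the latter, one RBF-KAN computes features of the input, the features are multiplied by uniform noise, and a second RBF-KAN decodes the products. The RBF scales of the second module may also be random.

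Theorem 2.2 of Xia and Shen (2026) states that this architecture approximates bounded random fields whose marginal laws are Lipschitz in the Wasserstein-2 ($W_2$) distance. It compares one-point marginals only, so it says nothing about correlations or maxima of the field. Its error is averaged over the input, and its proof uses one feature for each cell of an increasingly fine grid. Random scales play no part in that proof, although they help in one reported experiment.

Laws on path spaces have been approximated with other architectures (e.g., Wang et al., 2026). The difficulty here is that the decoder sees only products, from which it must recover both the location and the realization. For deterministic networks, sharp width thresholds are known (Hanin and Sellke, 2017), and latent dimensions have been bounded below by finding two inputs that the encoder cannot distinguish (Wagstaff et al., 2022; Syed et al., 2026). We use this standard collision argument too, but it cannot rule out $d$ features on a $d$-dimensional cube, where the feature map may be injective.

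In this work, we strengthen the approximation theorem to full laws and determine how few features it needs. The main new step is a displacement lemma. For a scalar network with deterministic scales, accuracy on one explicit field forces the image of the feature map to be disjoint from a slightly rescaled copy of itself. Classical results of Borsuk, Whitney, Haefliger and Mahowald then obstruct this displacement, and the compression theorem of Rourke and Sanderson supplies matching constructions. We know of no earlier determination of these thresholds.

Our contributions are the following.

- We find the least number of features on every compact domain when the field is vector-valued or the scales may be random. Scalar fields with deterministic scales need at most one more.
- We prove that the extra feature is necessary on the cube, with an explicit lower bound on the error.
- We decide when it is necessary on all closed connected surfaces, and on closed connected $k$-manifolds in the range $2m\ge3k+3$.

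Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The main proofs are in the appendices.

## 2. Number of features needed by the hierarchical RBF-SKAN for learning the law of a random field

### 2.1. Universal approximation of full laws on compact domains

Let $\Omega\subseteq[-1,1]^d$ be nonempty and compact. A *random field* is a Borel random element $y$ of $C(\Omega;[0,1]^n)$.

A hierarchical RBF-KAN is a composition of blocks. Each output of a block with $a$ inputs has the form $\sum_{l=0}^{2a}\Phi_l(\sum_{j=1}^a\varphi_{l,j}(z_j))$. The univariate functions are finite sums of terms $\alpha B(\beta(t-c))$, where $B(t)=e^{-t^2}$ and $\beta$ is the *scale*. We use the following form of Corollary 2.1 of Xia and Shen (2026). It follows from Kolmogorov's superposition theorem and the density of Gaussian sums on intervals.

**(U)** Every continuous map from a compact subset of a Euclidean space to a Euclidean space is a uniform limit of hierarchical RBF-KANs.

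An *RBF-SKAN with $m$ features* has the output

$$
\hat y(x)=F\Big(\big(\phi_i(x)\,w_{i,j}\big)_{1\le i\le m,\ 1\le j\le n}\Big),\tag{1}
$$

where $\phi:\Omega\to\mathbb R^m$ and $F:\mathbb R^{mn}\to\mathbb R^n$ are hierarchical RBF-KANs and the $w_{i,j}\sim\mathcal U(0,1)$ are independent. Our $m$ is the number $n_2$ in Fig. 2 of Xia and Shen (2026).

With *deterministic scales*, $F$ is a fixed function. With *random scales*, the scales in $F$ are independent uniform variables on trainable, possibly degenerate, intervals. One realization of $\hat y$ uses the same noise and scales at every $x$.

**Definition 1.** For compact $A\subseteq\Omega$, let

$$
\mathcal W_A(y,\hat y)=\inf\Big(\mathrm E\sup_{x\in A}|y(x)-\hat y(x)|^2\Big)^{1/2},
$$

where the infimum is over couplings of the restrictions to $A$. Set

$$
\mathcal W_{\rm path}=\mathcal W_\Omega,\qquad \mathcal W_{\rm pair}=\sup_{x,x'\in\Omega}\mathcal W_{\{x,x'\}}.
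$$

Let $m_{\det}(\Omega,n)$ be the least $m\ge1$ such that every random field is a $\mathcal W_{\rm path}$-limit of RBF-SKANs with $m$ features and deterministic scales. Define $m_{\rm rand}(\Omega,n)$ in the same way for random scales.

If $f_x$ and $\hat f_x$ are the marginal laws, then every probability measure $\nu$ on $\Omega$ satisfies

$$
\int_\Omega W_2^2(f_x,\hat f_x)\,\nu(\mathrm dx)\le\mathcal W_{\rm pair}^2\le\mathcal W_{\rm path}^2 .
$$

The left side is the error used by Xia and Shen. In the theorems below, the upper bounds are proved for $\mathcal W_{\rm path}$. The lower bounds are proved for $\mathcal W_{\rm pair}$, with any continuous $\phi$ and any Borel $F$ in Eq. (1). In particular, a lower-bound proof may add unused features.

**Definition 2.** A continuous map $\psi:\Omega\to\mathbb R^m$ is an *$\eta$-map* if $\psi(x)=\psi(x')$ implies $|x-x'|_\infty<\eta$. The *quasi-embedding dimension* $q(\Omega)$ is the least $m\ge1$ for which $\eta$-maps exist for all $\eta>0$. A compact set $L\subset\mathbb R^m$ is *layered* if $L\cap(L+te_m)=\varnothing$ for all sufficiently small $t>0$.

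The first two notions are classical in dimension theory.

**Theorem 2.1.** *Let $\Omega\subseteq[-1,1]^d$ be nonempty and compact.*

*(a) $m_{\rm rand}(\Omega,n)=q(\Omega)$ for all $n\ge1$, and $m_{\det}(\Omega,n)=q(\Omega)$ for all $n\ge2$.*

*(b) $q(\Omega)\le m_{\det}(\Omega,1)\le q(\Omega)+1$.*

*(c) If for every $\eta>0$ there is an $\eta$-map $\Omega\to\mathbb R^m$ with layered image, then $m_{\det}(\Omega,1)\le m$.*

The proof is in Appendix A. The decoder reads the location from the orders of magnitude of its inputs. It also needs a random seed that is nearly the same at every location. Two noisy copies of one feature supply a seed through their ratio, and a random scale supplies one directly. A scalar network with deterministic scales has neither. It can instead measure how far the noise has moved its input off a layered set.

### 2.2. The lower bound for scalar fields on the cube

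Let $I$ be uniform on $\{1,\dots,2d\}$, and let $V\sim\mathcal U(-1,1)$ be independent of $I$. Define

$$
y_*(x)=\frac1{8d}\Big(4I-2+\frac{x_{\lceil I/2\rceil}+V}{2}\Big).\tag{2}
$$

This field has values in $[0,1]$, uniformly Lipschitz affine sample paths, and marginal densities. It therefore meets the conditions that Xia and Shen place on the target.

**Theorem 2.2.** *Let $\Omega=[-1,1]^d$, $n=1$ and $m\le d$. Consider all fields of the form (1) with $\phi$ continuous and $F$ deterministic and Borel.*

*(a) Each such field satisfies*
$$\mathcal W_{\rm pair}(y_*,\hat y)>\frac1{4800\,d^4}.$$

*(b) The laws that are $\mathcal W_{\rm pair}$-limits of such fields form a closed nowhere dense subset of the laws on $C(\Omega;[0,1])$, equipped with $\mathcal W_{\rm path}$.*

The proof is in Appendix B.

**Corollary 2.1.** *On $\Omega=[-1,1]^d$,*

$$
m_{\det}(\Omega,n)=\begin{cases}d+1,&n=1,\\ d,&n\ge2,\end{cases}\qquad m_{\rm rand}(\Omega,n)=d .
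$$

*Proof.* The identity map gives $q(\Omega)\le d$. By the Borsuk–Ulam theorem, every continuous map to $\mathbb R^{d-1}$ identifies two antipodal points of $\partial\Omega$. Hence $q(\Omega)=d$. Now apply Theorems 2.1 and 2.2. ∎

### 2.3. Scalar fields on closed manifolds

The extra feature is not needed on every domain. On a manifold, the answer involves the normal bundle.

**Theorem 2.3.** *Let $\Omega\subset[-1,1]^d$ be a compact connected smooth submanifold without boundary, of dimension $k\ge1$.*

*(a) $k+2\le m_{\det}(\Omega,1)\le2k+1$.*

*(b) Suppose $2m\ge3k+3$. Then $q(\Omega)\le m$ if and only if $\Omega$ embeds smoothly in $\mathbb R^m$. Moreover, $m_{\det}(\Omega,1)\le m$ if and only if some smooth embedding of $\Omega$ in $\mathbb R^m$ has a nowhere-zero normal vector field.*

*(c) Suppose $k=2$. Then $q(\Omega)=3$ if $\Omega$ is orientable, and $q(\Omega)=4$ otherwise. Moreover, $m_{\det}(\Omega,1)=4$ if the Euler characteristic $\chi(\Omega)$ is even, and $m_{\det}(\Omega,1)=5$ if it is odd.*

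The proof is in Appendix C. The decisive case $m=4$ in part (c) lies outside the range of part (b) and needs a separate argument.

## 3. Examples

**Example 1.** Theorem 2.2 compares pairs of points, uniformly over the domain. Both requirements are needed. Take $n=1$ and deterministic scales, with $G,H,P,\eta$ as in Appendix A.

First, $q(\Omega)$ features approximate one-point marginals uniformly. In Step 3 of Appendix A, take all $\Lambda_i=\Lambda$ and use the seed
$$\hat U=2\operatorname{dist}(\Lambda\log z_{1,1},\mathbb Z).$$
The variable $-\Lambda\log w_{1,1}$ is exponential with mean $\Lambda$, so its fractional part tends to the uniform law in total variation. The same holds, uniformly, after any shift. Thus the law of $H(P,\hat U)$ tends to that of $H(\psi(x),U)$ uniformly in $x$.

Second, one feature approximates the full law if the supremum norm is replaced by the $L^2(\nu)$ norm. Choose finitely many disjoint compact sets $A_l\ni x_l$ of diameter less than $\eta$ that carry nearly all of $\nu$. For large $R$, put $\phi=R^l$ on $A_l$, and put $F(z)=G(x_l,R^{-l}z)$ on the disjoint intervals $[2R^{l-1},R^l]$. Extend both continuously, with $\phi>0$ and $0\le F\le1$. When $w\ge2/R$, the output is $G(x_l,w)$ on every $A_l$. For autoencoders, the analogous disappearance of topological obstructions under averaged errors is discussed by Kvalheim and Sontag (2024).

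**Example 2.** Both bounds in Theorem 2.3(a) are attained. The Borsuk–Ulam theorem gives $q(S^k)=k+1$, so $m_{\det}(S^k,1)=k+2$.

Now let $\Omega=\mathbb{RP}^k$, where $k\ge4$ is a power of two. If $a$ generates its mod 2 cohomology ring, the total normal Stiefel–Whitney class is
$$(1+a)^{-k-1}=1+a+\dots+a^{k-1}.$$
Hence $\bar w_1\bar w_{k-1}\ne0$. By fact (T5) in Appendix C, no embedding in $\mathbb R^{2k}$ has a nowhere-zero normal field. Theorem 2.3 then gives $m_{\det}(\mathbb{RP}^k,1)=2k+1$.

**Table 1.** Least number of features for approximation in $\mathcal W_{\rm path}$. The surfaces are closed and connected.

| Domain | $n\ge2$, or random scales | $n=1$, deterministic scales |
|---|---|---|
| Cube $[-1,1]^d$ | $d$ | $d+1$ |
| Sphere $S^k$ | $k+1$ | $k+2$ |
| Orientable surface | 3 | 4 |
| Nonorientable surface, $\chi$ even (e.g., Klein bottle) | 4 | 4 |
| Surface with $\chi$ odd (e.g., projective plane) | 4 | 5 |

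## 4. Summary and conclusion

The approximation theorem for the hierarchical RBF-SKAN extends from averaged marginals to the full law of a bounded continuous field, with a number of features independent of the accuracy. On the cube, this number can be lowered to $d+1$ for scalar fields with deterministic scales, and to $d$ otherwise, but no further. This gives an exact sense in which random scales add expressive power.

Two questions remain open. For arbitrary compact domains, we determine $m_{\det}(\Omega,1)$ only to within one, and we do not know whether the condition in Theorem 2.1(c) is necessary. Also, our constructions use features of very different magnitudes and give no bound on the sizes of the modules. It would be useful to know how those sizes depend on the number of features.

## Appendix A. Proof of Theorem 2.1

**Lower bounds.** Suppose $m<q(\Omega)$. There is then $\eta>0$ such that every continuous $\phi:\Omega\to\mathbb R^m$ identifies two points with $|x-x'|_\infty\ge\eta$. At these points $\hat y(x)=\hat y(x')$ in every realization, whether or not the scales are random. Eq. (2) gives
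$$\mathrm E|y_*(x)-y_*(x')|\ge\frac{\eta}{16d^2}.$$
Any target with first component $y_*$ therefore has $\mathcal W_{\rm pair}$-error at least $\eta/(32d^2)$.

**Upper bounds.** With deterministic scales, it is enough to construct continuous maps $\phi:\Omega\to(0,\infty)^m$ and $F:(0,\infty)^{mn}\to[0,1]^n$. To see this, replace each argument $z_{i,j}$ of $F$ by $\max(z_{i,j},\delta)$. The new map is continuous on $\mathbb R^{mn}$. For almost every $w$, the sample path is unchanged once $\delta$ is small, so the change in $\mathcal W_{\rm path}$ tends to zero by bounded convergence. By (U) and uniform continuity, both modules can then be replaced by RBF-KANs with an error that is uniformly small in $(x,w)$.

Fix a target $y$ and $\varepsilon>0$, and let $U\sim\mathcal U(0,1)$.

*Step 1: one seed suffices.* The space $C(\Omega;[0,1]^n)$ is bounded and separable, so finitely supported laws are $\mathcal W_{\rm path}$-dense. Assign the atoms of such a law to consecutive subintervals of $[0,1]$ whose lengths are their probabilities. Interpolate linearly on short intervals around the break points. This gives a continuous $G:\Omega\times[0,1]\to[0,1]^n$ with
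$$\mathcal W_{\rm path}\big(y,G(\cdot,U)\big)\le\varepsilon.$$
Choose $\eta>0$ such that $|G(x,u)-G(x',u)|\le\varepsilon$ for all $u$ whenever $|x-x'|_\infty<\eta$.

*Step 2: factorization through an $\eta$-map.* Let $\psi:\Omega\to\mathbb R^m$ be an $\eta$-map with image $L$. By compactness, there is $r>0$ such that $|\psi(x)-\psi(x')|<r$ implies $|x-x'|_\infty<\eta$. Cover $L$ by finitely many open balls of radius $r$ centered at points $\psi(x_l)$, and take a subordinate partition of unity $(\lambda_l)$ on $L$. Set $H(\xi,u)=\sum_l\lambda_l(\xi)G(x_l,u)$. Then

$$
|H(\psi(x),u)-G(x,u)|\le\varepsilon\qquad\text{for all }x,u.\tag{3}
$$

Extend $H$ to a continuous map $\mathbb R^m\times[0,1]\to[0,1]^n$. It remains to approximate the field $H(\psi(\cdot),U)$.

*Step 3: recovering the location and the seed.* For large constants $\Lambda_i$, put $\phi_i=\exp(\Lambda_i\psi_i)$. From its inputs $z_{i,j}=\phi_i(x)w_{i,j}$, the decoder computes

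$$
P=\big(\Lambda_i^{-1}\log z_{i,1}\big)_{i\le m}=\psi(x)+\big(\Lambda_i^{-1}\log w_{i,1}\big)_{i\le m}.
$$

It outputs $H(P,\hat U)$, where the seed $\hat U$ is chosen as follows.

*Vector-valued fields.* If $n\ge2$, take $\hat U=\min(z_{1,1}/z_{1,2},\,z_{1,2}/z_{1,1})$. This variable is uniform on $[0,1]$ and does not depend on $x$. As all $\Lambda_i\to\infty$, the output tends to $H(\psi(x),\hat U)$ uniformly in $x$, almost surely. Bounded convergence gives convergence in $\mathcal W_{\rm path}$.

*Random scales.* Let the first block of $F$ approximate $z\mapsto(z,1)$. Let the second approximate $(z,t)\mapsto(z,B(\beta t))$, where $\beta\sim\mathcal U(1,2)$ is the only random scale. This block needs only that one neuron and Gaussian sums approximating the identity. The uniform variable $\hat U=\beta-1$ is a continuous function of $B(\beta)$. After the truncation by $\delta$ above, (U) lets the remaining blocks approximate $H(P,\hat U)$. Letting all $\Lambda_i\to\infty$ completes the proof of (a).

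*Layered images.* Let $n=1$, and suppose $L\cap(L+te_m)=\varnothing$ for $0<t\le t_0$. The map $(\xi,t)\mapsto\xi+te_m$ is injective on the compact set $L\times[-t_0,0]$. By Tietze's theorem, there is a continuous $\tau:\mathbb R^m\to\mathbb R$ with $\tau(\xi+te_m)=t$ for all such $(\xi,t)$. Take $\Lambda_m=\Lambda$ and $\Lambda_i=\Lambda'$ for $i<m$, and set

$$
\hat U=\min\{1,\exp(\Lambda\tau(P))\}.
$$

On the event $w_{m,1}\ge e^{-\Lambda t_0}$, as $\Lambda'\to\infty$ the output tends, uniformly in $x$, to
$$H\big(\psi(x)+\Lambda^{-1}(\log w_{m,1})e_m,\ w_{m,1}\big).$$
Now let $\Lambda\to\infty$. The probability of the event tends to one, and this expression tends uniformly to $H(\psi(x),w_{m,1})$. Two applications of bounded convergence prove (c).

Finally, if $\psi$ is an $\eta$-map into $\mathbb R^{q(\Omega)}$, then $(\psi,0)$ is an $\eta$-map with layered image. This proves (b). ∎

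## Appendix B. Proof of Theorem 2.2

Throughout, $n=1$ and $w=(w_1,\dots,w_m)$. For $0<p,b\le1$, call a field *$(p,b)$-tagged* if its law is
$$p\operatorname{Law}(by_*)+(1-p)\pi,$$
where $\pi$ is concentrated on paths with values in $[b,1]$. In particular, $y_*$ is $(1,1)$-tagged. The next lemma holds on every compact domain.

**Lemma B.1 (displacement).** *Let $y$ be $(p,b)$-tagged, and let $0<\theta\le1/2$. Let $\hat y$ have the form (1) with $F$ deterministic and Borel. Suppose*

$$
\mathcal W_{\rm pair}(y,\hat y)\le\frac{b\,p^2\theta}{1600\,d\,m^2}.
$$

*Then there are an index $i$ and a number $s\in[1-\theta,1)$ with the following properties, where $D_\sigma$ multiplies the $i$-th coordinate by $\sigma$.*

*(i) $\phi(x')\ne D_s\phi(x)$ for all $x,x'\in\Omega$.*

*(ii) If $\sigma\in[s,1]$ and $\phi(x')=D_\sigma\phi(x)$, then $|x-x'|_\infty\le5d\theta/p$.*

*Proof.* Put $Y=8dy/b$ and $\hat Y=8d\hat y/b$. Then
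$$\mathcal W_{\rm pair}(Y,\hat Y)\le\varepsilon:=\frac{p^2\theta}{200m^2}.$$
Each path of $Y$ stays either in one of the intervals $J_l=[4l-3,4l-1]$, $1\le l\le2d$, or in $[8d,\infty)$.

Define test functions $h_0,\dots,h_d$ that vanish on $[8d,\infty)$. For $t\in J_l$, set
$$h_0(t)=(-1)^l,\qquad h_j(t)=(t-4l+2)\,\mathbf 1_{\{\lceil l/2\rceil=j\}}\quad(1\le j\le d).$$
Interpolate linearly in the gaps, and extend by constants to the left. These functions are $1$-Lipschitz and bounded by $1$. The variable $h_0(Y(x))$ does not depend on $x$, and

$$
\mathrm E\,h_0(Y(x))=0,\qquad \mathrm E|h_0(Y(x))|=p,\qquad \mathrm E\,h_j(Y(x))=\frac{p\,x_j}{2d}.\tag{4}
$$

Write $c_x(w)=h_0(\hat Y(x))$. Fix $x_0\in\Omega$ and put $c=c_{x_0}$. With norms taken in $L^1((0,1)^m)$, the error bound gives

$$
\|c_x-c\|_1\le2\varepsilon\quad\text{for all }x,\qquad \|c-\mathrm Ec\|_1\ge p-2\varepsilon\ge0.995\,p.\tag{5}
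$$

Let $w'$ be an independent copy of $w$. By Jensen's inequality, $\mathrm E|c(w)-c(w')|\ge0.995p$. Replace the coordinates of $w$ by those of $w'$ one at a time. For some $i$, replacing $w_i$ alone changes $c$ by at least $0.995p/m$ in mean absolute value.

Fix this $i$, and set $\rho(\sigma)=\|c-c\circ D_\sigma\|_1$ for $0<\sigma\le1$. By symmetry, we may restrict to $w_i'<w_i$ and double. The substitution $w_i'=\sigma w_i$ then gives

$$
\frac{0.995\,p}{m}\le2\int_0^1\mathrm E\big[w_i\,|c(w)-c(D_\sigma w)|\big]\,\mathrm d\sigma\le2\int_0^1\rho(\sigma)\,\mathrm d\sigma.\tag{6}
$$

We claim that $\rho(s)>6\varepsilon$ for some $s\in[1-\theta,1)$. Suppose not. Since $\|f\circ D_\sigma\|_1\le\|f\|_1/\sigma$ for every $f$, we have
$$\rho(\sigma\sigma')\le\rho(\sigma)+\rho(\sigma')/\sigma.$$
Write any $\sigma\in(0,1]$ as $(1-\theta)^l\sigma'$ with $l\ge0$ an integer and $\sigma'\in(1-\theta,1]$. Then

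$$
\rho(\sigma)\le6\varepsilon\sum_{j=0}^l(1-\theta)^{-j}\le\frac{6\varepsilon}{\theta\sigma}.
$$

Also $\rho\le2$, so $\rho(\sigma)\le\sqrt{12\varepsilon/(\theta\sigma)}$. The right side of Eq. (6) is therefore at most $4\sqrt{12\varepsilon/\theta}<0.98p/m$. This contradiction proves the claim.

If $\phi(x')=D_s\phi(x)$, then Eq. (1) gives $c_{x'}=c_x\circ D_s$. By Eq. (5) and $s\ge1/2$,
$$\rho(s)\le\|c-c_{x'}\|_1+\|(c_x-c)\circ D_s\|_1\le6\varepsilon.$$
This contradicts the choice of $s$ and proves (i).

For (ii), the laws of $w$ and $D_\sigma w$ are at total variation distance $1-\sigma\le\theta$. If $\phi(x')=D_\sigma\phi(x)$, it follows that
$$|\mathrm E\,h_j(\hat Y(x))-\mathrm E\,h_j(\hat Y(x'))|\le2\theta.$$
Eq. (4) now gives $p|x_j-x_j'|/(2d)\le2\theta+2\varepsilon$ for every $j$. Since $\varepsilon\le\theta/200$, this implies (ii). ∎

*Proof of Theorem 2.2.* By adding unused features, we may assume $m=d$. Let $y$ be $(p,b)$-tagged, and suppose that

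$$
\mathcal W_{\rm pair}(y,\hat y)\le\frac{b\,p^3}{4800\,d^4}.\tag{7}
$$

Apply Lemma B.1 with $\theta=p/(3d)$, and consider
$$f_\sigma(x)=\phi(-x)-D_\sigma\phi(x),\qquad s\le\sigma\le1.$$
On $\partial\Omega$ we have $|x-(-x)|_\infty=2>5/3$, so by (ii) no $f_\sigma$ vanishes there. By (i), $f_s$ has no zero on the whole cube. Hence $f_1:\partial\Omega\to\mathbb R^d\setminus\{0\}$ is null-homotopic. But $f_1$ is odd, which contradicts Borsuk's theorem (Borsuk, 1933). Thus Eq. (7) is impossible, and $p=b=1$ gives (a).

The set in (b) is closed, by the triangle inequality and $\mathcal W_{\rm pair}\le\mathcal W_{\rm path}$. We have just shown that it contains no tagged law. Tagged laws are dense: for any field $y$, the choice $\pi=\operatorname{Law}(\max(y,b))$ gives a tagged law within $b+\sqrt p$ of the law of $y$. This proves (b). ∎

## Appendix C. Proof of Theorem 2.3

Let $M$ be a closed connected smooth $k$-manifold, and let $\Delta\subset M\times M$ be the diagonal. Call a map on pairs *skew* if $g(x',x)=-g(x,x')$. The *secant map* of an embedding $f:M\to\mathbb R^m$ is the skew map
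$$g_f(x,x')=\frac{f(x')-f(x)}{|f(x')-f(x)|}.$$
We use the following published results.

- **(T1)** An odd map $S^k\to S^k$ has odd degree (Borsuk, 1933).
- **(T2)** $M$ embeds smoothly in $\mathbb R^{2k}$ (Whitney, 1944).
- **(T3)** If $2m\ge3k+3$, every continuous skew map $(M\times M)\setminus\Delta\to S^{m-1}$ is homotopic through skew maps to the secant map of a smooth embedding in $\mathbb R^m$ (Haefliger, 1962).
- **(T4)** If $m\ge k+2$, an embedding in $\mathbb R^m$ with a nowhere-zero normal field is isotopic to one to which $e_m$ is nowhere tangent (Rourke and Sanderson, 2001).
- **(T5)** Let $k$ be even, and let $M$ be nonorientable and smoothly embedded in $\mathbb R^{2k}$. The normal Euler number, which is the signed count of the zeros of a generic normal field, is congruent to $2\langle\bar w_1\bar w_{k-1},[M]\rangle$ modulo $4$. For $k=2$, this residue is $2\chi(M)$ (Whitney, 1941; Mahowald, 1964; see also Massey, 1969).

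A closed submanifold to which $e_m$ is nowhere tangent is layered. Otherwise it would have arbitrarily short chords parallel to $e_m$, and $e_m$ would be tangent at a limit point of these chords.

### C.1. A topological consequence of displacement

**Lemma C.1.** *Suppose that $y_*$, restricted to $\Omega$, is a $\mathcal W_{\rm pair}$-limit of fields (1) with $m$ continuous features and deterministic Borel $F$. Then for every $\eta>0$ there is a continuous $g:\Omega\times\Omega\to S^{m-1}$ such that:*

*(i) $g$ is skew on $\{|x-x'|_\infty\ge\eta\}$;*

*(ii) $g(x_0,\cdot)$ and $g(\cdot,x_0)$ are null-homotopic for every $x_0$.*

*Proof.* Apply Lemma B.1 with $p=b=1$ and $\theta<\min(1/2,\eta/(10d))$. Choose a continuous $\sigma:[0,\infty)\to[s,1]$ that equals $s$ on $[0,\eta/2]$ and $1$ on $[\eta,\infty)$. The vector
$$\phi(x')-D_{\sigma(|x-x'|_\infty)}\phi(x)$$
never vanishes. This follows from Lemma B.1(i) when $|x-x'|_\infty\le\eta/2$, and from Lemma B.1(ii) otherwise. Its normalization $g$ satisfies (i).

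Deforming $\sigma$ linearly to the constant $s$ shows that $g$ is homotopic to the normalization of $\Gamma(x,x')=\phi(x')-D_s\phi(x)$. By Lemma B.1(i) with $x=x'$, the feature $\phi_i$ has no zero. It therefore has constant sign, say positive.

If $x_0$ minimizes $\phi_i$, the $i$-th coordinate of $\Gamma(x_0,\cdot)$ is positive. If $x_0$ maximizes $\phi_i$, the $i$-th coordinate of $\Gamma(\cdot,x_0)$ is positive. These maps are null-homotopic in $\mathbb R^m\setminus\{0\}$. Since $\Omega$ is path-connected, (ii) follows for every $x_0$. ∎

Fix a closed tubular neighborhood $N$ of the diagonal of $\Omega\times\Omega$, parametrized by short tangent vectors through $(x,v)\mapsto(\exp_x(-v),\exp_xv)$. Exchanging the two factors acts on $N$ by $v\mapsto-v$. Put
$$X=(\Omega\times\Omega)\setminus\operatorname{int}N.$$
This is an equivariant deformation retract of $(\Omega\times\Omega)\setminus\Delta$. For small $\eta$, the map $g$ of Lemma C.1 is skew on $X$.

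### C.2. Proof of part (a)

The upper bound follows from (T2) and Theorem 2.1(b).

For the lower bound, suppose that Lemma C.1 applies with $m=k+1$. Identify a closed coordinate ball in $\Omega$ with the unit ball $\mathbb B\subset\mathbb R^k$. Take $\eta$ so small that $g$ is skew on the pairs $(0,x)$ with $x\notin\operatorname{int}\mathbb B$, and on the pairs $(-tv,(1-t)v)$ with $|v|=1$ and $0\le t\le1/2$.

Parametrize the hemispheres of $S^k$ by $(v,\pm\sqrt{1-|v|^2})$ with $v\in\mathbb B$. Define $\gamma_t:S^k\to S^k$ by

$$
\gamma_t=\begin{cases}g(-tv,(1-t)v)&\text{on the upper hemisphere},\\ -g((1-t)v,-tv)&\text{on the lower hemisphere}.\end{cases}
$$

The two formulas agree on the equator, so this is a homotopy for $0\le t\le1/2$.

The maps $g(0,\cdot)$ and $-g(\cdot,0)$ from $\Omega$ to $S^k$ agree outside $\operatorname{int}\mathbb B$. The mod 2 degree of $\gamma_0$ is therefore the sum of their mod 2 degrees, which is zero by Lemma C.1(ii). But $\gamma_{1/2}$ is odd, contradicting (T1). ∎

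### C.3. Proof of part (b)

An embedding is an $\eta$-map for every $\eta$. Conversely, for small $\eta$, the normalized differences of an $\eta$-map define a skew map on $X$, and (T3) yields an embedding. This proves the first equivalence.

The assumption $2m\ge3k+3$ implies $m\ge k+2$. If an embedding has a nowhere-zero normal field, then (T4) and Theorem 2.1(c) give $m_{\det}(\Omega,1)\le m$.

Conversely, suppose that Lemma C.1 applies, and take $g$ skew on $X$. By (T3), $g|_X$ is homotopic to $g_f|_X$ for a smooth embedding $f$. Shrinking the tangent vectors shows that $g_f|_{\partial N}$ is homotopic to the tangent map
$$T_f(x,v)=\frac{\mathrm df_xv}{|\mathrm df_xv|}.$$
Since $g|_{\partial N}$ extends over $N$, so does $T_f$.

We obtain a normal field from this extension by a suspension argument of the kind used by Haefliger and Hirsch (1962). Identify each tangent space with its image in $\mathbb R^m$. Let $\mathcal E_x$ be the space of continuous maps from the unit ball of $T_x\Omega$ to $S^{m-1}$ that restrict to the inclusion on the boundary. These spaces form a fiber bundle $\mathcal E\to\Omega$, and the extension of $T_f$ gives a section of it. A unit normal vector $a$ at $x$ defines the element
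$$v\longmapsto v+\sqrt{1-|v|^2}\,a$$
of $\mathcal E_x$. This gives a bundle map from the unit normal bundle to $\mathcal E$.

A map $S^j\to\mathcal E_x$ is the same as a map from the join $S^{k-1}*S^j=S^{j+k}$ to $S^{m-1}$ that is the inclusion on $S^{k-1}$. Since $m\ge k+2$, the space of maps $S^{k-1}\to S^{m-1}$ is simply connected, so this restriction does not affect homotopy classes. On fibers, the bundle map therefore induces the $k$-fold suspension

$$
\pi_j(S^{m-k-1})\longrightarrow\pi_j(\mathcal E_x)\cong\pi_{j+k}(S^{m-1}).
$$

By Freudenthal's theorem, this is bijective for $j<2m-2k-3$ and surjective for $j=2m-2k-3$. Since $2m-2k-3\ge k$, the map on fibers is $k$-connected. The base has dimension $k$, so the section of $\mathcal E$ can be deformed, cell by cell, to one that comes from the unit normal bundle. Hence $f$ has a nowhere-zero normal field. ∎

### C.4. Proof of part (c)

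*The value of $q(\Omega)$.* Orientable surfaces embed in $\mathbb R^3$, and all surfaces embed in $\mathbb R^4$. For the lower bounds, we use the classical fact that an $\eta$-map $\psi$ with small $\eta$ has a left homotopy inverse (Eilenberg, 1938). Indeed, apply Step 2 of Appendix A to the inclusion $\Omega\subset\mathbb R^d$, and compose with the nearest-point projection onto $\Omega$. This gives a compact polyhedral neighborhood $Q$ of $\psi(\Omega)$ and a map $r:Q\to\Omega$ with $r\circ\psi$ homotopic to the identity.

Thus $H^2(\Omega;\mathbb Z)$ injects into $H^2(Q;\mathbb Z)$. By Alexander duality, the latter group is zero if $Q\subset\mathbb R^2$ and torsion-free if $Q\subset\mathbb R^3$. The former is $\mathbb Z$ for orientable surfaces and $\mathbb Z/2$ otherwise. This gives the stated values.

*Even Euler characteristic.* By part (a), it suffices to find a layered embedding in $\mathbb R^4$. An orientable surface embeds in $\mathbb R^3\times\{0\}$. A nonorientable surface with even $\chi$ is a Klein bottle with handles.

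Take the usual immersion of the Klein bottle in $\mathbb R^3$, and attach the handles away from its circle of double points. The preimage of that circle consists of two disjoint circles. Add a smooth fourth coordinate that equals $0$ on one and $1$ on the other. The result is an embedding. Its first three coordinates form an immersion, so $e_4$ is nowhere tangent to it.

*Odd Euler characteristic.* By part (a), it suffices to exclude $m=4$. Suppose that Lemma C.1 provides $g:\Omega\times\Omega\to S^3$, skew on $X$. The total space of a tangent bundle is oriented, so $N$ is a compact oriented $4$-manifold. Since $g$ is defined on all of $N$,

$$
\deg(g|_{\partial N})=0.\tag{8}
$$

Let $f$ be any smooth embedding of $\Omega$ in $\mathbb R^4$. The degree of $T_f$ is, up to sign, its normal Euler number. To verify this, take a regular value $a$ of $T_f$. Its preimages correspond to the zeros of the normal component of the constant field $a$. At such a zero, choose positively oriented orthonormal coordinates in which $a=e_1$ and the surface is the graph of $u:\mathbb R^2\to\mathbb R^2$ with $\mathrm du(0)=0$. Up to a fixed sign convention, the local degree and the index of the zero both equal $\operatorname{sign}\det\nabla(\partial_1u)(0)$. Hence (T5) gives

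$$
\deg(g_f|_{\partial N})\equiv2\pmod4.\tag{9}
$$

It remains to show that any two skew maps $X\to S^3$ have boundary degrees congruent modulo $4$. The exchange of factors acts freely on $X$, so skew maps to $\mathbb R^4$ are sections of a vector bundle over the quotient. We may therefore smooth the two maps and join them by a skew homotopy $X\times[0,1]\to\mathbb R^4$ that is transverse to zero, also on the boundary.

The zero set $Z$ is a compact $1$-manifold with boundary in $\partial N\times(0,1)$. The signed count of $\partial Z$ is, up to sign, the difference of the two degrees. The involution $v\mapsto-v$ preserves the orientation of $\partial N$, and $-\mathrm{id}$ preserves the orientation of $\mathbb R^4$. The two points of each orbit in $\partial Z$ therefore have the same sign.

The number of these orbits is even, because they are the boundary points of the compact $1$-manifold $Z/(\mathbb Z/2)$. The difference of the degrees is thus a sum of an even number of terms $\pm2$, so it is divisible by $4$. This contradicts Eqs. (8) and (9). ∎
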